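# The Limits of Integer Encodings in Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic programming languages based on knowledge compilation turn each random integer into coin flips, and the choice of encoding can change the cost of inference exponentially. Binary encodings make addition and comparison cheap. We prove that no encoding extends this to nonlinear arithmetic. Consider a program that observes the sum of a uniform integer and a fixed polynomial of random $b$-bit integers. If the polynomial is affine, binary gives a decision diagram of size $O(b)$. Otherwise, under every encoding, every decomposable probabilistic circuit for the posterior has size $2^{\Omega(b)}$, even with total variation error $1-2^{-o(b)}$. When the number of flips and the depth are subexponential, the bound is $2^{b-o(b)}$, which matches enumeration for one-variable polynomials. The bounds are unconditional. Exponential bounds also hold for division, remainder, wraparound and fixed-point arithmetic, and for tree tensor networks with negative weights.

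## 1 Introduction

A probabilistic programming language (PPL) lets a modeler describe a distribution by code that samples values and observes evidence. Dice (Holtzen et al., 2020) and ProbLog (Fierens et al., 2015) perform exact inference by *knowledge compilation*: they reduce all randomness to coin flips and compile the program into a circuit on which probabilities are easy to compute.

Cao et al. (2023) asked how such a language should represent random integers. They showed that binary digits give large speedups over one-hot vectors for addition and comparison. On a benchmark built from the remainder operator, however, plain enumeration was faster. This leaves a basic question: *is there a better encoding, one that makes the rest of arithmetic tractable?* The classical decision diagram lower bounds for multiplication do not answer it, because they assume binary inputs.

The first contribution of this paper is a lower bound method that is independent of the encoding (Theorem 1). Its hypotheses concern only the integer values in a program. Its conclusion covers all encodings, including redundant ones, and all decomposable circuits with nonnegative weights, including approximate ones.

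The second contribution is a dichotomy (Theorem 2). In a language with addition and equality, a polynomial operation is either affine and already cheap in binary, or exponentially expensive in every encoding. For many programs the exponent is sharp, so enumeration is essentially optimal. We also treat division, remainder, wraparound and fixed-point arithmetic (Theorem 3).

The third contribution extends the exponential bounds to nondeterministic circuits and to structured models with negative or complex weights (Theorem 4).

Section 2 works through an example, and Section 3 states the general bound. Section 4 applies it to integer operations, and Section 5 treats other circuit classes. Section 6 reviews earlier work and Section 7 concludes. All proofs are in the appendix.

## 2 Motivation

Let $N=2^b$, and let `uniform(a, c)` be uniform on $\{a,\dots,c-1\}$. The following program relates the opening and closing balances of an account to a sale.

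```
x = uniform(0, N)             // price
y = uniform(0, N)             // quantity
u = uniform(0, N^2)           // opening balance
v = uniform(-2N^2, 2N^2)      // closing balance
observe(u + x * y == v)
```

There is good reason to hope that a change of encoding could help. Modulo a prime, storing nonzero residues by their discrete logarithms turns `x * y == v` into an addition. Modulo the product of the first few primes, storing each integer by its residues gives all of `u + x * y == v` a binary decision diagram (BDD) of size polynomial in the bit width. A lower bound for the program above must therefore use more than the presence of a multiplication.

The obstruction is geometric. View $(x,u)$ as a line and $(y,v)$ as a point, so that the observation says the point lies on the line. In a BDD, any path into a node can be joined to any accepting path out of it. Suppose we can change the line by altering only its flips above the node, and change the point by altering only its flips below the node. Making neither, one or both changes gives two distinct lines through two distinct points, which is impossible.

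So the circuit cannot settle the line and the point gradually, as an adder settles a sum. Somewhere it must make one choice among about $N$ alternatives. Nothing in this reasoning depends on what the flips mean. The next section gives a precise version.

## 3 Encoding & Compiling Integer Distributions

We first define encodings and circuits, and then state the general lower bound.

### 3.1 Integer Encodings

**Definition 1.** An *encoding* of a random integer consists of finitely many independent flips with biases in $(0,1)$, a set of valid outcomes, and a map from valid outcomes to integers. Conditioned on validity, the decoded integer must have the required distribution.

This is the discrete probabilistic closure of Garg et al. (2024). It includes binary, one-hot, residue and logarithmic encodings. A value may have many codewords, and decoding need not be efficient. Each integer may have its own encoding, chosen with knowledge of the program and of $b$.

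Our programs draw a fixed number of independent integers, each from its own flips, and then observe relations among them. The *accepting formula* says that all outcomes are valid and all observations hold. The *posterior* $\mu$ is the distribution of the flips conditioned on this formula. For one-to-one encodings, $\mu$ is simply the joint posterior of the codewords.

### 3.2 Posteriors via Circuits

**Definition 2.** A *probabilistic circuit* (PC) is a rooted acyclic graph in which each gate $g$ computes a distribution $p_g$ on a nonempty set of flips, its *scope*.

- A leaf computes an arbitrary distribution on flips belonging to a single integer.
- A product gate multiplies two children with disjoint scopes.
- A sum gate takes a convex combination of children with the same scope.

The scope of the root contains all flips. The *size* $s$ is the number of gates plus wires. A *parse tree* is obtained by descending from the root, keeping one child of each sum and both children of each product. The *span* $m$ is the largest number of gates in a parse tree.

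We require neither determinism nor a fixed variable order. A BDD, a sentential decision diagram (SDD), or any deterministic decomposable circuit (d-DNNF) for the accepting formula yields a PC for $\mu$ with constant-factor overhead. To obtain it, give each gate the prior conditioned on that gate being true, and pad missing flips with one leaf per integer.

Always $m\le s$. With $n$ flips, also $m\le n(\text{depth}+1)$. In particular, PCs obtained from BDDs and SDDs have span polynomial in $n$.

We measure approximation by the *overlap*

$$\delta=\sum_\omega\min\{p(\omega),\mu(\omega)\}=1-d_{\mathrm{TV}}(p,\mu).$$

Exact compilation has $\delta=1$.

### 3.3 A Lower Bound for Every Encoding

Choose two sets of the program's integers. They may intersect, and they need not cover all the integers. Write $\sigma$ and $\tau$ for the outcomes of their flips, and call $\sigma$ and $\tau$ *neighbors* if $\mu(\sigma,\tau)>0$. Choose arbitrary functions $\lambda(\sigma)$ and $\rho(\tau)$, called *labels*.

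**Definition 3.** For $t\ge1$, these choices form a *$(t,D)$-split* if the following hold.

1. *Few common neighbors.* Each $\sigma$ has a set of at most $t$ excluded labels such that, whenever $\lambda(\sigma')$ is not excluded, the common neighbors of $\sigma$ and $\sigma'$ have at most $t$ distinct labels.
2. *Unpredictability.* Under $\mu$, no function of $\tau$ equals $\lambda(\sigma)$ with probability above $1/D$, and no function of $\sigma$ equals $\rho(\tau)$ with probability above $1/D$.

In Section 2, the sets are $\{x,u\}$ and $\{y,v\}$, and the labels are $x$ and $y$. Lines of different slopes meet at most once, so $t=1$. A point says little about the slope of a random line through it, and conversely, so $D=\Omega(N)$.

**Theorem 1.** *Suppose an encoded program has a $(t,D)$-split. Every PC of size $s$ and span $m$ that has overlap $\delta$ with the posterior satisfies*

$$s\,m^8\ \ge\ \Big(\frac{\delta}{32}\Big)^{9}\frac{D}{t^3}.$$

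*In particular, $s\ge(\delta/32)(D/t^3)^{1/9}$.*

If the labels depend only on decoded values, both conditions can be checked on the values alone. The first transfers to flips because neighbors decode to neighbors. The second transfers because, given the values of some integers, their flips carry no further information about the other integers. One split on values therefore gives a lower bound for every encoding at once.

## 4 Classifying Integer Operations

We now use Theorem 1 to answer two questions.

1. Which polynomial operations can a choice of encoding make tractable?
2. Can a choice of encoding rescue the other common operators?

To test whether an operation $F=(F_1,\dots,F_r):\{0,\dots,N-1\}^k\to\mathbb Z^r$ can be combined with addition, we add uniform noise to its outputs. Let $W_j$ be the least power of two exceeding $\max|F_j|$. Throughout, $k$ and $r$ are fixed and $b\to\infty$.

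```
NOISY(F):
  for i in 1..k:  x[i] = uniform(0, N)
  for j in 1..r:  u[j] = uniform(0, W[j])
                  v[j] = uniform(-2W[j], 2W[j])
                  observe(u[j] + F[j](x) == v[j])
```

If the outputs have $O(b)$ bits, enumerating $x$ and attaching adders gives a BDD of size $O(N^kb)$.

### 4.1 Polynomial Operations

**Theorem 2.** *Fix $f\in\mathbb Z[x_1,\dots,x_k]$.*

*(a) If $\deg f\le1$, then $\mathrm{NOISY}(f)$ has a BDD of size $O(b)$ in binary.*

*(b) If $\deg f\ge2$, then $\mathrm{NOISY}(f)$ has a $(2^{O(b/\log b)},\Omega(N))$-split under every encoding. Hence every PC with overlap $2^{-o(b)}$ has size at least $2^{b/9-o(b)}$. If its span is $2^{o(b)}$, its size is at least $2^{b-o(b)}$.*

Part (a) is classical, and holds for every fixed loop-free program built from uniform integers, affine operations, comparisons and conditionals. Part (b) shows that no encoding enlarges this set of polynomial operations. In that sense binary is already the right choice.

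For $k=1$, the bound $2^{b-o(b)}$ matches enumeration. A compiler that adds the square of a random integer can do essentially no better than trying each value.

The theorem also constrains learning. For nonlinear $f$, every PC of size $2^{o(b)}$ has overlap at most $2^{-b/9+o(b)}$ with the posterior. This remains true if the encodings are learned together with the circuit.

### 4.2 Other Operators

Table 1 lists five more programs. In the fixed-point row, $\psi\in C^2[0,1]$ is any fixed function whose second derivative does not vanish, such as $e^z$, $\log(1+z)$ or $\sqrt{1+z}$. In the remainder row, $x$, $y$ and $w$ are uniform on $[0,N^2)$, $[N,2N)$ and $[0,2N)$. In the wraparound row, all four integers are uniform modulo $M\ge 2$, and $M^*$ is the largest prime power dividing $M$.

**Table 1:** Splits and upper bounds for other operators.

| Operation | Program | $t$ | $D$ | BDD size |
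|---|---|---|---|---|
| Pairwise products | $\mathrm{NOISY}\big((x_i)_i,(x_ix_j)_{i\le j}\big)$ | $1$ | $\Omega(N^k)$ | $O(N^kb)$ |
| Division | $\mathrm{NOISY}\big(x,\lfloor N^3/(N+x)\rfloor\big)$ | $3$ | $N/64$ | $O(Nb)$ |
| Fixed point | $\mathrm{NOISY}\big(x,\lfloor N\psi(x/N)\rfloor\big)$ | $3$ | $\Omega(\sqrt N)$ | $O(Nb)$ |
| Remainder | observe $x\bmod y=w$ | $2^{O(b/\log b)}$ | $N/2$ | $O(N^2b)$ |
| Wraparound | observe $u+xy\equiv v\pmod M$ | $1$ | $\sqrt{M^*}$ | $O((M^*)^4\log M)$ |

**Theorem 3.** *Under every encoding, each program in Table 1 has a $(t,D)$-split with the stated parameters. Each has a BDD of the stated size, using residues in the last row and binary in the others.*

With span $2^{o(b)}$ and overlap $2^{-o(b)}$, the first four rows therefore need size $D\cdot2^{-o(b)}$. The first two rows are tight. In the first, the circuit must essentially enumerate all $N^k$ joint values of the $k$ integers.

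The last row classifies word sizes. Multiply-and-add modulo $M$ has circuits of size polynomial in $\log M$ under some encoding if and only if $M^*$ is polynomial in $\log M$. This includes the residue example of Section 2 and excludes $M=2^b$.

## 5 Beyond Nonnegative Probabilistic Circuits

One might try to escape these bounds by changing the circuit class. A DNNF is a Boolean circuit over literals whose conjunctions have disjoint scopes, with no determinism required of its disjunctions. Another option is to allow cancellation between weights.

Say that a distribution $p$ has *tree rank* at most $R$ if some binary tree, with the flips as leaves, has the following property. At each node, the matrix of $p$ has rank at most $R$ when its rows are indexed by outcomes of the flips below the node and its columns by outcomes of the rest.

Tensor trains, binary tree tensor networks, and smooth structured circuits with single-flip leaves have tree rank polynomial in their size, even with complex weights. So do sums of their squared moduli, which include the squared circuits of Loconte et al. (2024).

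**Theorem 4.** *Suppose an encoded program with $n$ flips has a $(t,D)$-split.*

*(a) Every DNNF for its accepting formula has size $\Omega((D/t^3)^{1/9})$.*

*(b) Every distribution of tree rank at most $R$ that has overlap $\delta$ with the posterior satisfies*

$$R^{24}n^{33}\ \ge\ \Big(\frac{\delta}{12}\Big)^{33}\frac{D}{t^3}.$$

Since a model on $n$ flips has size at least $n$, the linear-or-exponential dichotomy of Theorem 2 holds for all these classes.

## 6 Related Work

*PPL inference.* Cao et al. (2023) brought binary integer encodings to compilation-based PPLs, and Garg et al. (2024) extended them to fixed-point discretizations of continuous densities. Both analyze particular encodings. The linear upper bound comes from automata for Presburger arithmetic (Büchi, 1960; Boudet and Comon, 1996).

*Lower bounds for multiplication.* Exponential bounds are known for ordered BDDs (Bryant, 1991), read-once branching programs (Bollig and Woelfel, 2001), and nondeterministic and randomized variants (Sauerhoff and Woelfel, 2003). These results fix a positional representation.

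*Arbitrary encodings.* Winograd (1967) bounded the depth of arithmetic circuits over all number representations. Two later results are closest to ours. Khoussainov et al. (2007) proved that no encoding lets finite automata recognize both operations of an infinite integral domain, also using the map $x\mapsto ax+c$. Their theorem concerns exact recognition by fixed automata. Nunkesser and Woelfel (2009) proved lower bounds on the ordered BDD size of graphs over all vertex labelings. Theorem 1 allows unstructured circuits, redundant encodings and error close to one, and it gives sharp exponents for arithmetic.

*Circuit lower bound techniques.* Separating the inside of a gate from its context is standard (Martens and Medabalimi, 2014; Bova et al., 2016). Lower bounds for approximation by deterministic circuits, with a fixed set of variables, appear in de Colnet and Mengel (2020) and Leland and Choi (2025). The use of graphs without four-cycles against monotone computation goes back to Nechiporuk (1969). Our proof also uses the counting argument of Kővári, Sós and Turán (1954) and the inequality of Loomis and Whitney (1949). The usual step of cutting where the variables are balanced fails here, since an encoding may put all its information on one side of that cut. We instead choose the cut separately for each sample, according to which flips can change the decoded labels.

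## 7 Conclusion

Among polynomial operations used together with addition, binary encodings already handle everything that any encoding can handle. For the rest, compilation is exponential even with very large error, and in several cases enumeration is optimal.

The results have limits. They bound representations of the posterior, and so do not apply to sampling or symbolic rewriting. They do not cover unstructured circuits with negative weights, or programs that test only a single inequality or coprimality. The sharp exponents assume subexponential span. Under that assumption, the optimal size for the program of Section 2 lies between $N^{1-o(1)}$ and $N^{2+o(1)}$, and its exact exponent remains open.

## References

- B. Bollig and P. Woelfel. A read-once branching program lower bound of $\Omega(2^{n/4})$ for integer multiplication using universal hashing. *STOC*, 2001.
- A. Boudet and H. Comon. Diophantine equations, Presburger arithmetic and finite automata. *CAAP*, 1996.
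- S. Bova, F. Capelli, S. Mengel and F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.
- R. E. Bryant. On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication. *IEEE Trans. Computers*, 1991.
- J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.*, 1960.
- W. X. Cao, P. Garg, R. Tjoa, S. Holtzen, T. Millstein and G. Van den Broeck. Scaling integer arithmetic in probabilistic programs. *UAI*, 2023.
- A. de Colnet and S. Mengel. Lower bounds for approximate knowledge compilation. *IJCAI*, 2020.
- D. Fierens et al. Inference and learning in probabilistic logic programs using weighted Boolean formulas. *TPLP*, 2015.
- P. Garg, S. Holtzen, G. Van den Broeck and T. Millstein. Bit blasting probabilistic programs. *PLDI*, 2024.
- G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Fifth edition, 1979.
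- S. Holtzen, G. Van den Broeck and T. Millstein. Scaling exact inference for discrete probabilistic programs. *OOPSLA*, 2020.
- B. Khoussainov, A. Nies, S. Rubin and F. Stephan. Automatic structures: richness and limitations. *LMCS*, 2007.
- T. Kővári, V. T. Sós and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 1954.
- J. Leland and Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.
- L. Loconte et al. Subtractive mixture models via squaring: representation and learning. *ICLR*, 2024.
- L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bull. AMS*, 1949.
- J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.
- E. I. Nechiporuk. On a Boolean matrix. *Problemy Kibernetiki*, 1969.
- R. Nunkesser and P. Woelfel. Representation of graphs by OBDDs. *Discrete Appl. Math.*, 2009.
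- M. Sauerhoff and P. Woelfel. Time-space tradeoff lower bounds for integer multiplication and graphs of arithmetic functions. *STOC*, 2003.
- S. Winograd. On the time required to perform multiplication. *JACM*, 1967.

## A Proofs

### A.1 The General Lower Bound (Theorem 1)

#### A.1.1 Preliminaries

Fix a $(t,D)$-split and a number $\varepsilon\in(0,1)$. Set

$$K=\frac{2t}{\varepsilon^2}>1,\qquad \theta=\frac{\varepsilon^2}{K^3}=\frac{\varepsilon^8}{8t^3}.$$

We write $\omega$ for an outcome of all flips, and $\sigma,\tau$ for its two parts in the split. Labels are defined on all outcomes, arbitrarily on invalid ones. A flip is *left* if it occurs in $\sigma$ but not $\tau$, and *right* if it occurs in $\tau$ but not $\sigma$.

A *factor* is a distribution $P$ on a possibly empty set $B$ of flips. Suppose $P(\omega_B)>0$. Redraw the left flips of $B$ from $P$, conditioned only on the flips of $\tau$ that lie in $B$, and keep the rest of $\sigma$. We say that $P$ *moves* $\lambda$ at $\omega$ if the label stays the same with probability at most $1/K$. Otherwise $P$ *holds* $\lambda$. Moving and holding $\rho$ are defined symmetrically. A factor with no left flips holds $\lambda$, and one with no right flips holds $\rho$.

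A *site* is a product $Q=P_1\otimes P_2\otimes P_3$ of factors whose sets $B_1,B_2,B_3$ partition the flips. We omit empty factors from the notation. The site *lists* $\lambda$ at $\omega$ if $Q(\tau)>0$ and the label $\lambda(\sigma)$ has probability at least $\theta$ under $Q(\cdot\mid\tau)$. Listing $\rho$ is symmetric.

An outcome $\omega$ is *exceptional* for $Q$ if $Q(\omega)>0$, $\mu(\omega)>0$, and one of the following happens at $\omega$:

- **(E1)** One factor moves $\lambda$ and a different factor moves $\rho$.
- **(E2)** All three factors hold the same label, but $Q$ does not list it.

We will show that the posterior rarely produces listed outcomes, that a site rarely produces exceptional outcomes, and that every circuit sample in the support of $\mu$ is one or the other.

#### A.1.2 Listed and Exceptional Outcomes

**Lemma 5.** *Given at most $S$ sites, let $\Lambda$ be the set of outcomes at which some site lists some label. Then $\mu(\Lambda)\le 16St^3/(\varepsilon^8D)$.*

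*Proof.* For each $\tau$, the sites together list at most $S/\theta$ values of $\lambda$. Unpredictability says that $\sum_\tau\max_a\mu(\lambda=a,\tau)\le1/D$. So $\lambda$ is listed with probability at most $S/(\theta D)$. Add the same bound for $\rho$. ∎

**Lemma 6.** *For every site $Q$, the outcomes exceptional for $Q$ have $Q$-probability at most $8\varepsilon$.*

*Proof.* There are six ordered pairs of factors in (E1) and two labels in (E2). We bound each of these eight events by $\varepsilon$.

*Case 1: $P_1$ moves $\lambda$, $P_2$ moves $\rho$, and $\sigma,\tau$ are neighbors.*

Condition on the flips of $\tau$ in $B_1$, the flips of $\sigma$ in $B_2$, and the flips of both in $B_3$. The undetermined part of $\sigma$ consists of the left flips of $B_1$. The undetermined part of $\tau$ consists of the right flips of $B_2$. So $\sigma$ and $\tau$ are now independent, and their laws are exactly those used in the definition of moving.

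Call $\sigma$ or $\tau$ *rare* if its label has conditional probability at most $1/K$. The event says that $\sigma$ and $\tau$ are rare neighbors. Let $\eta$ be its conditional probability, and let $\sigma'$ be an independent copy of $\sigma$. By Cauchy–Schwarz over $\tau$,

$$\eta^2\le\Pr[\sigma,\sigma',\tau\text{ are rare, and }\tau\text{ is a common neighbor of }\sigma,\sigma'].$$

Given $\sigma$, the probability that $\sigma'$ is rare and has an excluded label is at most $t/K$. Given $\sigma$ and a $\sigma'$ whose label is not excluded, the common neighbors have at most $t$ labels, so $\tau$ is a rare common neighbor with probability at most $t/K$. Thus $\eta^2\le2t/K=\varepsilon^2$.

*Case 2: all factors hold $\lambda$, and $\lambda$ is not listed.*

Condition on $\tau$. The left flips in $B_1,B_2,B_3$ form three independent coordinates $\xi_1,\xi_2,\xi_3$. Let $z_a$ be the probability of label $a$. Let $H_a$ be the set of triples that have label $a$ and at which all three factors hold $\lambda$. Let $\Pi_i$ be the projection of $H_a$ that forgets $\xi_i$.

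Above each point of $\Pi_i$, drawing $\xi_i$ gives label $a$ with probability greater than $1/K$. Hence $\Pr(\Pi_i)\le Kz_a$. Cauchy–Schwarz, first over $\xi_3$ and then over $(\xi_1,\xi_2)$, gives the Loomis–Whitney inequality

$$\Pr(H_a)\le\mathbb E\big[1_{\Pi_1}1_{\Pi_2}1_{\Pi_3}\big]\le\sqrt{\Pr(\Pi_1)\Pr(\Pi_2)\Pr(\Pi_3)}\le(Kz_a)^{3/2}.$$

Unlisted labels have $z_a<\theta$. Summing over them gives at most $K^{3/2}\theta^{1/2}\sum_az_a\le\varepsilon$. The argument for $\rho$ is identical. ∎

#### A.1.3 Choosing the Cut

Let $T$ be a parse tree. Suppose each gate $g$ of $T$ is assigned a factor $p_g$ on its scope and a factor $q_g$ on the remaining flips. The *sites of $T$* are:

- $p_g\otimes q_g$, for each gate $g$;
- $p_h\otimes q_g$, for each sum gate $g$ with chosen child $h$;
- $p_h\otimes p_{h'}\otimes q_g$, for each product gate $g$ with children $h,h'$.

The next lemma assumes no relation among these factors.

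**Lemma 7.** *Suppose $\mu(\omega)>0$, and $\omega$ lies in the support of every site of $T$ and is exceptional for none. Then some site of $T$ lists a label at $\omega$.*

*Proof.* Since (E2) fails, it suffices to find a site whose factors all hold the same label. Call $g$ *busy* if $p_g$ moves both labels at $\omega$. No leaf is busy, because the flips of a single integer cannot include both left and right flips.

If the root is not busy, its factor holds a label. The other factors of the site $p_{\mathrm{root}}\otimes q_{\mathrm{root}}$ are empty, so we are done.

Otherwise choose a busy gate $g$ with no busy child in $T$. Since (E1) fails for $p_g\otimes q_g$, the factor $q_g$ holds both labels.

If $g$ is a sum with chosen child $h$, then $p_h$ holds a label, and $p_h\otimes q_g$ is the required site.

If $g$ is a product, each of $p_h,p_{h'}$ holds at least one label. If they held no label in common, one would move $\lambda$ and the other would move $\rho$, which is (E1). So $p_h\otimes p_{h'}\otimes q_g$ is the required site. ∎

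#### A.1.4 Circuit Size

*Proof of Theorem 1.* Assume $\delta>0$, and let $p$ be the distribution of the PC. Sample a parse tree $T$ from the root down according to the sum weights, and then sample its leaves. This produces $\omega\sim p$. Discard gates and wires that are never visited.

A gate occurs at most once in $T$. Two occurrences on one branch would contradict acyclicity, and two on different branches would contradict the disjointness of scopes at a product.

Let $q_g$ be the law of the flips outside the scope of $g$, conditioned on $g\in T$. Once $g$ is reached, the sampling at and below $g$ is independent of the sampling elsewhere. Conditioned on $g\in T$, the outcome therefore has law $p_g\otimes q_g$. For a product gate, this is $p_h\otimes p_{h'}\otimes q_g$. Conditioned on the use of a sum wire $(g,h)$, the law is $p_h\otimes q_g$.

Index each site by the gate or wire that defines it. We have shown that $\omega\sim Q$ conditioned on the site $Q$ belonging to $T$. In particular, $\omega$ lies in the support of every site of $T$.

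There are at most $s$ sites in total, and at most $2m$ in any tree. By Lemma 6, the probability that $\omega$ is exceptional for some site of $T$ is at most

$$\sum_Q\Pr[Q\text{ belongs to }T]\cdot8\varepsilon\le16m\varepsilon.$$

Let $G$ be the support of $\mu$, and define $\Lambda$ from all the sites. Lemma 7 gives $p(G\setminus\Lambda)\le16m\varepsilon$. With Lemma 5,

$$\delta\le p(G\setminus\Lambda)+\mu(\Lambda)\le16m\varepsilon+\frac{16st^3}{\varepsilon^8D}.\tag{1}$$

Take $\varepsilon=\delta/(32m)$. The first term is $\delta/2$, and rearranging gives $sm^8\ge(\delta/32)^9D/t^3$. The last claim follows from $m\le s$. ∎

### A.2 Integer Operations (Theorems 2 and 3)

#### A.2.1 Upper Bounds

Consider an inequality $\sum_ic_iX_i+C\ge0$ in nonnegative $O(b)$-bit integers, with fixed integer coefficients $c_i$ and any integer $C$. Read the bits interleaved, least significant first. After $j$ positions, store the carry

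$$\Big\lfloor2^{-j}\Big(\sum_ic_i(X_i\bmod2^j)+(C\bmod2^j)\Big)\Big\rfloor.$$

It takes $O(1)$ values, it can be updated from the next bits, and its final value decides the inequality. So any fixed Boolean combination of such inequalities has a BDD of size $O(b)$. Shifting each range to start at zero only changes $C$. This proves Theorem 2(a).

For general $F$ with $O(b)$-bit outputs, first read all of $x$. What remains is a fixed system of linear equations, so the total size is $O(N^kb)$.

For the remainder program, read $y$, then read $x$ while tracking its residue modulo $y$, and then compare with $w$. This has size $O(N^2b)$.

For wraparound, factor $M$ into at most $\log_2M$ coprime prime powers. Encode each residue in binary, with out-of-range strings invalid. Check each prime power in turn with a decision tree of size $O((M^*)^4)$.

#### A.2.2 Two Counting Facts

By Section 3.3, it suffices to construct splits on values. Unless stated otherwise, the only excluded label for $\sigma$ is $\lambda(\sigma)$.

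First, a nonzero integer of absolute value $N^{O(1)}$ has $2^{O(b/\log b)}$ divisors (Hardy and Wright, 1979, Theorem 317).

Second, in $\mathrm{NOISY}(F)$ each $(x,u)$ has exactly one accepted $v$. So $(x,u)$ is uniform under the posterior. Each $(x,v)$ then has posterior probability at most $N^{-k}\prod_jW_j^{-1}$, which is $4^r$ times its prior probability. Thus, for any event $E$ that depends only on $(x,u)$ or only on $(x,v)$,

$$\Pr_{\mathrm{posterior}}(E)\le4^r\Pr_{\mathrm{prior}}(E).\tag{2}$$

Under the prior, $x$ is uniform and independent of $u$ and $v$.

#### A.2.3 Nonlinear Polynomials

*Proof of Theorem 2(b).* Let $d=\deg f\ge2$. We construct a split with $t=2^{O(b/\log b)}$ and $D=N/(5d)$. The size bounds then follow from Theorem 1.

*Case 1: $f$ has degree $e\ge2$ in some variable.*

Call this variable $x$ and the others $z$. The coefficient $c(z)$ of $x^e$ is a nonzero polynomial. By the Schwartz–Zippel lemma, it vanishes with probability at most $d/N$.

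Use the sets $\{z,u\}$ and $\{z,v\}$. If $c(z)\ne0$, the labels are $u$ and $v$. If $c(z)=0$, both labels are a dummy symbol.

Two tuples with a common neighbor have the same $z$. If $c(z)=0$, their common neighbors all have one label. Otherwise, suppose $u\ne u'$. Each common neighbor $(z,v)$ gives integers $x,x'$ with $v=u+f(x,z)=u'+f(x',z)$, so

$$f(x,z)-f(x',z)=u'-u.$$

The nonzero integer $a=x-x'$ divides $u'-u$, so there are $2^{O(b/\log b)}$ choices for $a$. For each one, $f(x'+a,z)-f(x',z)$ is a polynomial in $x'$ of degree $e-1\ge1$, with leading coefficient $e\,a\,c(z)$. So there are at most $d$ choices for $x'$, and $x'$ determines $v$. This bounds $t$.

When $c(z)\ne0$, a guess of $u$ from $(z,v)$, or of $v$ from $(z,u)$, amounts to a guess of $f(x,z)$. It is correct for at most $d$ values of $x$. By (2), the total probability of a correct guess is at most $d/N+4d/N$.

*Case 2: $f$ is multilinear.*

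There are two variables $x,y$ such that, writing $z$ for the rest,

$$f=c(z)xy+a_1(z)x+a_2(z)y+a_3(z)$$

with $c$ a nonzero polynomial. Use the sets $\{z,x,u\}$ and $\{z,y,v\}$. The labels are $x$ and $y$ if $c(z)\ne0$, and a dummy symbol otherwise.

The dummy case is as before. If $c(z)\ne0$ and $x\ne x'$, a common neighbor satisfies

$$u-u'+(x-x')\big(c(z)y+a_1(z)\big)=0,$$

which determines $y$. So $t=1$ suffices. By (2), either label is guessed with probability at most $d/N+4/N\le5d/N$. ∎

#### A.2.4 The Remaining Operators

*Proof of Theorem 3.* The upper bounds are in A.2.1. We give a split for each row.

*Pairwise products.* Use the vectors $u$ and $v$ as both the sets and the labels. A common neighbor of $u\ne u'$ gives $F(x')-F(x)=u-u'$. The linear coordinates determine $h=x'-x$, which is nonzero. Choose $i$ with $h_i\ne0$. The coordinate for $x_i^2$ gives $2h_ix_i+h_i^2$, which determines $x_i$. The coordinate for $x_ix_j$ gives $h_ix_j+h_jx_i+h_ih_j$, which then determines $x_j$. So $v$ is unique and $t=1$.

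A guess of either label from the other set determines $x$. By (2), we may take $D=N^k/4^r$.

*Division and fixed point.* More generally, let $F=(x,g(x))$, where $|g-\varphi|\le1$ for some $\varphi\in C^2[0,N]$ with $|\varphi''|\ge\kappa>0$. Put $L=\lceil2/\sqrt\kappa\rceil$. Use the sets $\{u_1,u_2\}$ and $\{v_1,v_2\}$, with labels $\lambda=\lfloor u_1/L\rfloor$ and $\rho=\lfloor v_1/L\rfloor$. Exclude the labels $\lambda-1,\lambda,\lambda+1$.

If the label of $u'$ is not excluded, then $h=u_1-u_1'$ has $|h|>L$. Let $v,v'$ be common neighbors, and put $h'=v_1'-v_1$ and $x=v_1-u_1$. The four neighboring pairs correspond to the inputs $x$, $x+h$, $x+h'$ and $x+h+h'$. Their second coordinates give

$$g(x+h+h')-g(x+h)-g(x+h')+g(x)=0.$$

Replacing $g$ by $\varphi$ changes the left side by at most $4$. Since $\varphi''$ has constant sign,

$$\kappa|hh'|\le\Big|\int_0^h\!\!\int_0^{h'}\varphi''(x+\alpha+\beta)\,d\beta\,d\alpha\Big|\le4.$$

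Hence $|h'|<4/(\kappa L)\le L$. The common neighbors have at most two labels, so $t=3$ suffices.

A guess of either label confines $x=v_1-u_1$ to $L$ values. By (2), we may take $D=N/(16L)$.

For division, $\varphi(x)=N^3/(N+x)$ has $\varphi''\ge1/4$, so $L=4$ and $D=N/64$. For fixed point, $\varphi(x)=N\psi(x/N)$ allows $\kappa=\Omega(1/N)$, so $D=\Omega(\sqrt N)$.

*Remainder.* Use the sets $\{x\}$ and $\{y,w\}$, with labels $x$ and $y$. A common neighbor of $x\ne x'$ has $y\mid x-x'$, so $t=2^{O(b/\log b)}$.

Under the posterior, $(x,y)$ is uniform on $N^3$ pairs. A guess of $y$ from $x$ succeeds with probability at most $1/N$. There are $2N^2$ pairs $(y,w)$, so a guess of $x$ from $(y,w)$ succeeds with probability at most $2N^2/N^3=2/N$.

*Wraparound.* Write $M^*=\ell^e$ with $\ell$ prime, and put $c=\lceil e/2\rceil$. Use the sets $\{x,u\}$ and $\{y,v\}$, with labels $x\bmod\ell^c$ and $y\bmod\ell^c$.

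Two common neighbors of $(x,u)$ and $(x',u')$ satisfy $(x-x')(y-y')\equiv0\pmod{\ell^e}$. If $\ell^c\nmid x-x'$, then $\ell^{e-c+1}\mid y-y'$. Since $e-c+1\ge c$, the two neighbors have the same label, so $t=1$.

Under the posterior, both $(x,y,u)$ and $(x,y,v)$ are uniform. So we may take $D=\ell^c\ge\sqrt{M^*}$. ∎

### A.3 Other Circuit Classes (Theorem 4)

*Proof of (a).* Simplify away constants and unsatisfiable gates, and make conjunctions binary. Pad the root and the children of disjunctions with always-true leaves, using one leaf per integer for the missing flips. The resulting size $s$ is within a constant factor of the original size. Treat disjunctions as sums and conjunctions as products. An outcome is accepted exactly when it satisfies all leaves of some parse tree.

Let $I_g$ be the set of satisfying assignments to the scope of $g$. Let $O_g$ be the set of assignments to the other flips that satisfy all leaves outside the subtree of $g$, in some parse tree containing $g$. Replacing that subtree shows that every outcome in $I_g\times O_g$ is accepted.

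Let $p_g$ and $q_g$ be the prior conditioned on $I_g$ and on $O_g$, respectively. The flips are independent under the prior, so each site $Q$ is the prior conditioned on a product set of accepted outcomes. It is therefore also $\mu$ conditioned on that set, and $\mu(E)\le Q(E)$ for every $E$ inside the support of $Q$. By Lemma 6, the outcomes exceptional for $Q$ have $\mu$-probability at most $8\varepsilon$.

Each accepted outcome lies in the support of every site of a parse tree that it satisfies. There are at most $s$ sites, so Lemmas 5 and 7 give

$$1\le8s\varepsilon+\frac{16st^3}{\varepsilon^8D}.$$

Taking $\varepsilon=1/(32s)$ yields $(32s)^9\ge D/t^3$. ∎

*Proof of (b).* We start with a standard fact about rank. Let $\nu(\alpha,\beta)$ be a distribution whose matrix has rank at most $R$, with marginals $\nu_1$ and $\nu_2$. On their supports, define

$$A_{\alpha\beta}=\frac{\nu(\alpha,\beta)}{\sqrt{\nu_1(\alpha)\nu_2(\beta)}}.$$

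Cauchy–Schwarz under $\nu$ shows that $A$ has operator norm at most $1$. Its rank is at most $R$, so $\sum A_{\alpha\beta}^2\le R$. Another application of Cauchy–Schwarz gives, for every event $E$,

$$\nu(E)\le\sqrt{R\cdot(\nu_1\otimes\nu_2)(E)}.\tag{3}$$

Now let $p$ have tree rank at most $R$. Regard its tree as a parse tree whose internal nodes are products. Let $p_g$ and $q_g$ be the marginals of $p$ on the flips below $g$ and on the rest. There are at most $3n$ sites, and the support of each contains that of $p$.

By (3), $p(E)\le\sqrt{R\,(p_g\otimes q_g)(E)}$. Suppose $g$ has children $h,h'$. The matrix of $p_g$ across $h,h'$ arises by summing columns of the matrix of $p$ at $h$, so it has rank at most $R$. Then $p_g\otimes q_g$ also has rank at most $R$ across the cut at $h$, with marginals $p_h$ and $p_{h'}\otimes q_g$. We can therefore apply (3) a second time. For sites of either kind, we obtain

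$$p(E)\le R^{3/4}Q(E)^{1/4}.$$

As in (1), Lemmas 5, 6 and 7 now give

$$\delta\le3nR^{3/4}(8\varepsilon)^{1/4}+\frac{48nt^3}{\varepsilon^8D}.$$

Take $\varepsilon=(\delta/(6n))^4/(8R^3)$, which makes the first term $\delta/2$. Rearranging,

$$\frac{D}{t^3}\le2^{28}R^{24}\Big(\frac{6n}{\delta}\Big)^{33}\le R^{24}\Big(\frac{12n}{\delta}\Big)^{33}.\qquad∎$$
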